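# From Cheapest Proofs to Probabilities: An FPRAS for Every Exact (min,+) Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a ground Horn rule system *exact* if its (min,+) evaluation returns the cost of the cheapest explanation under every assignment of non-negative costs. We prove that, for exact systems with independent assumptions, the probability that the evidence is provable has a fully polynomial randomized approximation scheme (FPRAS). The rules may branch arbitrarily, be recursive, and share assumptions. We then classify fixed guarded and monadic first-order rule bases. Assuming that Clique has no randomized fixed-parameter algorithm, cheapest explanations can be found in polynomial time for precisely those rule bases whose evidence probability has an FPRAS.

## 1 Introduction

An abductive reasoner can ask two questions about its evidence. It can ask for the best explanation, or it can ask how much belief each hypothesis deserves once all explanations are counted. Charniak and Shimony [5] gave the first question a probabilistic meaning: when costs are negative logarithms of priors, a cheapest complete model is a most probable world. Their application needed answers to the second question, which they imitated by comparing several nearly cheapest proofs. They hoped that proofs would be computationally cheaper than probabilities.

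For exact probabilities the hope is justified, since shortest paths are easy and two-terminal reliability is #P-complete. For approximate probabilities, two recent results point the other way. There is an FPRAS for decomposable circuits [19], in which proofs branch but different branches never mention the same variable. There is also one for two-terminal reliability [9], in which different parts of a proof compete for the same edges but proofs do not branch. General rule systems have both features.

We show that whenever a (min,+) dynamic program finds the cheapest explanation for all non-negative costs, the probability of the evidence under independent priors can be approximated in time polynomial in the size of that program. We also show, under a standard hypothesis of parameterized complexity, that such programs account for every tractable guarded or monadic rule base. For these rule bases, the two questions are tractable in exactly the same cases.

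Section 2 defines exact systems and states the main theorem. Section 3 gives the algorithm and proves it correct, using two theorems proved in the appendices. Section 4 classifies first-order rule bases, and Section 5 discusses earlier work.

## 2 Exact Rule Systems

**Definition 1** *A rule system consists of a finite set of atoms, a goal atom, a set $[n]=\{1,\dots,n\}$ of assumables, and rules of the forms $b\wedge c\to a$ and $x\to a$, where $a,b,c$ are atoms and $x$ is an assumable. A world is a subset of $[n]$. An explanation is a world from which the goal follows.*

Cycles are allowed. Any AND/OR DAG or set of ground definite Horn rules can be put in this form in polynomial time, as a grammar is put in Chomsky normal form. The conversion preserves the multisets of assumables used by proofs. (We set aside the trivial case in which the goal needs no assumptions.)

A *proof tree* is a binary tree labeled by atoms, in which each internal node follows from its children by a rule, and each leaf $a$ is supported by an assumable $x$ with a rule $x\to a$. It is *read-once* if no assumable supports two leaves. Given costs for the assumables, an explanation pays once for each member, while a tree pays once for each leaf. The minimum tree cost is the (min,+) value of the system, and can be computed in polynomial time [17].

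**Definition 2** *A rule system is exact if, for all non-negative costs, the minimum cost of a proof tree of the goal equals the minimum cost of an explanation.*

The following characterization is essentially Jukna's [15]. He calls the corresponding monotone circuits *read-1*.

**Theorem 1** *A system is exact iff every explanation contains the assumables of a read-once proof tree of the goal.*

Proof: The condition clearly implies exactness. Conversely, let $X$ be a minimal explanation. Give its members cost 1 and the other assumables cost $n+1$. By exactness some tree costs $|X|$. It uses only members of $X$, and by minimality it uses all of them. So it uses each once, Q.E.D.

Exactness concerns only the goal. Other atoms need not have the property, and the goal may also have many proofs that repeat assumptions.

**Theorem 2** *There is a randomized algorithm which, given an exact rule system, independent rational priors for the assumables, and $\varepsilon\in(0,1)$, estimates the probability that the goal follows to within a factor $1\pm\varepsilon$. It succeeds with probability at least $3/4$, and runs in time polynomial in the input length and $1/\varepsilon$.*

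Priors 0 and 1 are allowed. If the evidence has positive probability, Bayes' rule therefore gives an FPRAS for the posterior of any partial assignment to the assumables. By fixing assumables one at a time, we can also sample the posterior to within total variation distance $\varepsilon$ in polynomial time.

## 3 Estimating the Probability of the Evidence

### Reduction to fair coins

Delete the assumables of prior 0. Round each other prior $p$ down to a dyadic number $p'<1$ with polynomially many bits and $p'\ge(1-\varepsilon/4n)p$. By independent thinning, this lowers the probability of any increasing event by at most a fraction $\varepsilon/4$.

Each $p'$ is the probability of a read-once AND/OR formula in fresh fair coins, since joining a coin by AND or OR maps a probability $u$ to $u/2$ or $(1+u)/2$. Substituting these formulas preserves exactness, by Theorem 1. So we assume that all priors are $1/2$, that $n\ge2$, and that some explanation exists.

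We write $\mu$ for the uniform measure on worlds or tuples of worlds, and $E[h;U]$ for the integral of $h$ over $U$.

### Clauses and splits

**Definition 3** *A clause $s$ is an implication $B\to a$, where $a$ is an atom and $B$ is a set of at most two atoms. Its event $f_s$ is the set of worlds $Y$ such that $a$ follows from $Y\cup B$. We keep only clauses with $q_s=\mu(f_s)>0$. A clause is basic if $f_s$ contains a world of size at most one. A split is a triple of clauses $e=(s;s_1,s_2)$ such that the head of $s$ follows from its body, without assumables, when $s_1$ and $s_2$ are added to the rules.*

The clause $\emptyset\to\text{goal}$ is denoted by $*$, so we seek $q_*$. For a split we have $f_{s_1}\cap f_{s_2}\subseteq f_s$. Define

$$G_e^i=\{(Y,Z):\ Y\in f_{s_1},\ (Z\cap[i])\cup(Y\setminus[i])\in f_{s_2}\},\qquad G_e=\bigcup_{i=0}^nG_e^i .$$

These increasing events interpolate between proving $s_1,s_2$ in the same world and proving them in independent worlds. Harris's inequality [13] says that increasing events are positively correlated under a product measure. Applying it conditionally on $Y\setminus[i]$ gives $\mu(G_e^i)\le\mu(f_{s_1}\cap f_{s_2})$. Hence

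$$q_{s_1}q_{s_2}\le q_s,\qquad \mu(G_e)\le(n+1)q_s. \tag{1}$$

Let $M$ be $n+1$ plus the number of clauses and splits, and put $\eta=1/(32M^2)$. The algorithm maintains guesses $\lambda_s\in[0,n]$ for $\ell_s=-\log_2q_s$, and weights $w_s=2^{\lfloor\lambda_s\rfloor}$.

The guesses are *admissible* if $\lambda_s\le\lambda_{s_1}+\lambda_{s_2}+1$ for every split, and $\lambda_s\le2$ for every basic clause. In that case all weights are at least 1, and

$$w_s\le8w_{s_1}w_{s_2}\ \text{ for splits},\qquad w_s\le4\ \text{ for basic clauses}. \tag{2}$$

### A population of partial proofs

We use $N$ slots. Each is either empty, written $\varnothing$, or holds a *particle*. A particle is $(s,Y)$ with $Y\in f_s$, or $(e,Y,Z)$ with $e=(s;s_1,s_2)$ and $(Y,Z)\in G_e$. Its *label* is $s$ or $e$ respectively, and in both cases its *owner* is $s$. Define the unnormalized measure

$$\pi(\varnothing)=1,\qquad \pi(s,Y)=\eta w_s2^{-n},\qquad \pi(e,Y,Z)=\eta w_s2^{-2n}.$$

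The following *reactions* act on an ordered pair of slots.

1. For each basic $s$: $(\varnothing,\varnothing)\leftrightarrow((s,Y),\varnothing)$.
2. For each label and bit position: $(P,\varnothing)\leftrightarrow(P',\varnothing)$, where $P,P'$ are particles with that label which differ only in that bit.
3. For each split $e$: $((s,Y),\varnothing)\leftrightarrow((e,Y,Z),\varnothing)$, where $(Y,Z)\in G_e^0$.
4. For each split $e$: $((e,Y,Z),\varnothing)\leftrightarrow((s_1,Y),(s_2,Z))$, where $(Y,Z)\in G_e^n$.

A reaction does nothing with probability $1/2$. Otherwise, if the pair matches one side, it proposes the other side, drawing any new world uniformly. It rejects invalid proposals, and accepts valid ones by the Metropolis–Hastings rule for $\pi\otimes\pi$. All the required tests are done by forward chaining.

A *step* applies a uniformly chosen reaction to a uniformly chosen ordered pair of distinct slots. A *run* starts with every slot empty and takes $t$ steps, where $t$ is uniform in $\{0,\dots,T-1\}$. It is *crowded* if more than half the slots are occupied at the end.

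We do not claim that this chain mixes rapidly. We show only that it nearly satisfies local balance equations, and that those equations determine $q_*$.

For a function $h$ on a Boolean cube, let $\nabla h(P)=\sum_{P'}|h(P)-h(P')|$, where $P'$ ranges over the upper neighbors of $P$.

**Definition 4** *A family of non-negative functions $h_s$ on $f_s$ and $H_e$ on $G_e$, zero elsewhere, is $\delta$-balanced if the following hold for all clauses $s$ and splits $e=(s;s_1,s_2)$.*

- *(a) $E[h_s;f_s]$ and $E[H_e;G_e]$ are at most $8/(\eta w_s)$.*
- *(b) If $s$ is basic, then $E[\,|h_s-1|;f_s]\le\delta/w_s$.*
- *(c) $E[\nabla h_s;f_s]$ and $E[\nabla H_e;G_e]$ are at most $\delta/w_s$.*
- *(d) $E[\,|H_e(Y,Z)-h_s(Y)|;G_e^0]$ and $E[\,|H_e(Y,Z)-h_{s_1}(Y)h_{s_2}(Z)|;G_e^n]$ are at most $\delta/w_s$.*

*A distribution $\nu$ on the contents of one slot is $\delta$-balanced if $\nu(\varnothing)>0$ and the functions given by $\nu(P)/(\nu(\varnothing)\pi(P))$ are $\delta$-balanced.*

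**Theorem 3** *There is an absolute constant $c$ with the following property. Suppose the system is exact, the guesses are admissible, $0<\gamma\le1/100$, and $\delta\le\gamma^2M^{-c}$. Then every $\delta$-balanced family satisfies*

$$w_*E[\,|h_*-1|;f_*]\le\gamma(1+w_*q_*).$$

This is the main step, and is proved in Appendices A and B. Halving proof trees repeatedly would lose a polynomial factor at each of $\log n$ levels. We show that an error on a tree forces simultaneous errors on two of its pieces, in independent worlds. This squares the measure of the errors and recovers the loss at each level.

**Theorem 4** *For $\delta,\zeta\in(0,1)$ there are $N\ge10M$ and $T$, polynomial in $M,1/\delta,1/\zeta$, such that the following holds for all admissible guesses. Let $\kappa$ be the probability that a run is crowded. The final law of slot 1 is a mixture of distributions which, apart from mixture weight at most $2\kappa+\zeta$, are $\delta$-balanced.*

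The proof is in Appendix C.

### Proof of Theorem 2

Put $\gamma=\varepsilon/200$, $\delta=\gamma^2M^{-c}$ and $\zeta=\gamma\eta/9$. Take $N,T$ from Theorem 4. Let $u_s$ be the unit vector of clause $s$. Starting from $\lambda=0$, perform at most $9Mn^2+1$ rounds. Each round uses the first case that applies.

1. If $\lambda$ violates an admissibility condition, let $g$ be $u_s-u_{s_1}-u_{s_2}$ or $u_s$, according to the condition.
2. Make $J$ independent runs. If one is crowded, let $g_s$ be the fraction of its particles owned by $s$.
3. Let $\hat a$ and $\hat b$ be the fractions of these runs in which slot 1 has label $*$ and is empty, respectively. Put $r=\hat a/(\eta\hat b)$. If $r\ge1/8$, output $r/w_*$ and stop. Otherwise let $g=-u_*$.

Then replace $\lambda$ by $\lambda-g/9$, clipping each coordinate to $[0,n]$.

We claim that, with high probability, every round either gives a correct output or finds $g$ with

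$$\langle g,\lambda-\ell\rangle\ge1. \tag{3}$$

This suffices, by the usual perceptron argument. Since $\|g\|\le3$ and $\ell_s\in[0,n]$, an update satisfying (3) lowers $\|\lambda-\ell\|^2$ by at least $1/9$. Its initial value is at most $Mn^2$.

In case 1, (3) follows from (1) and the fact that $\ell_s\le1$ for basic clauses.

For case 2, the initial law of the slots is pointwise at most the invariant measure $\pi^{\otimes N}$. The same is therefore true at all times. By (1), a label with owner $s$ has total $\pi$-mass at most $\eta M2^{\lambda_s-\ell_s}$. So a given assignment of labels to slots, with $j$ occupied slots and violating (3), has probability at most $(2\eta M)^j$. The probability that a run is crowded and violates (3) is at most

$$\sum_{j>N/2}\binom Nj(2\eta M^2)^j\le2^N16^{-N/2}=2^{-N}.$$

For case 3, choose $J$ to be a sufficiently large polynomial in $M/\varepsilon$. If $\kappa>\zeta$, this case is then reached with negligible probability. So suppose $\kappa\le\zeta$. Let $a,b$ be the expectations of $\hat a,\hat b$, and put $y=w_*q_*$. By symmetry of the slots, $b\ge(1-\kappa)/2\ge1/3$.

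Theorem 3 gives, for each balanced component $\nu$ of the mixture,

$$|\nu(\text{label }*)-\eta\nu(\varnothing)y|\le\eta\nu(\varnothing)\gamma(1+y).$$

For the other components the left side is at most $1+y$. Hence

$$|a/(\eta b)-y|\le(\gamma+9\zeta/\eta)(1+y)=2\gamma(1+y).$$

By Hoeffding's inequality, $|r-y|\le3\gamma(1+y)$ except with negligible probability. If $r\ge1/8$, then $y\ge1/10$, and the output has relative error at most $33\gamma<\varepsilon/4$. If $r<1/8$, then $y\le1/4$. Thus $\lambda_*\le\ell_*-1$, which is (3).

The choice of $J$ does not depend on $N$, and the proof of Theorem 4 permits any larger polynomial $N$. We may therefore make the total failure probability, over all runs and rounds, less than $1/4$. Every part of the algorithm takes polynomial time, Q.E.D.

## 4 Classification of First-Order Rule Bases

In applications the rules are fixed and the available facts vary. Fix a finite set of definite Horn rules without constants or function symbols, and a nullary goal. Predicates that never occur in heads are assumable, and have positive arity. An instance is a finite set $D$ of assumable facts, with non-negative rational costs or independent rational priors.

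The rule base is *monadic* if derived predicates have arity at most one. It is *guarded* if every rule has an assumable body atom containing all the rule's variables. Guarded rules arise directly from the treatment of rule costs in [5], which gives each rule instance an assumption of its own.

Let $Q$ be the class of finite fact sets from which the goal follows. In both cases $Q$ is closed under homomorphisms, and is definable in monadic second-order logic with quantification over sets of elements and of facts. We use only these two properties.

**Definition 5** *A set $I\in Q$ is irreducible if no proper subset is in $Q$, and no member of $Q$ with more elements has a homomorphism to $I$ that is bijective on facts.*

Here the elements of a fact set are the individuals that occur in it.

**Theorem 5** *Fix a class $Q$ with the two properties above, over a finite relational signature.*

1. *If its irreducible members have bounded treewidth, then cheapest explanations can be found in polynomial time, and the probability of the evidence has an FPRAS.*
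2. *Otherwise, no randomized polynomial-time algorithm finds cheapest explanations, or approximates that probability within a factor of 2, unless $k$-Clique has a bounded-error randomized algorithm running in time $f(k)m^{O(1)}$ on $m$-vertex graphs.*

Proof: Suppose the treewidth is less than $k$, and ignore the trivial case $\emptyset\in Q$. Consider terms that build fact sets with at most $k$ named elements. A leaf is one fact on named elements. The operations glue two sets along equal names, or forget a name. Every non-empty fact set of treewidth less than $k$ is the value of such a term, with each fact at exactly one leaf. By Courcelle's theorem [7], a fixed finite tree automaton accepts precisely the terms whose value is in $Q$.

Given $D$, create an atom $(q,d)$ for each automaton state $q$ and partial map $d$ from names to elements of $D$. The rules follow the transitions. A leaf transition assumes the image of its fact under $d$, provided that image is in $D$. Gluing takes the union of compatible maps, and forgetting restricts the map. Accepting states imply the goal. This system has polynomial size.

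A proof in this system is an accepted term together with a homomorphism of its value into $D$. Its assumptions are therefore in $Q$.

Conversely, let $X\subseteq D$ be a minimal member of $Q$. Among the members of $Q$ that map to $X$ bijectively on facts, choose $I$ with the most elements. Then $I$ is irreducible, and a term for $I$ gives a read-once proof from $X$. The system thus has the right explanations and is exact. Part 1 follows from [17] and Theorem 2.

For part 2 we use Grohe's theorem [12]. For any recursively enumerable class of structures of bounded arity whose cores have unbounded treewidth, it is W[1]-hard to decide whether a given member maps homomorphically to a given structure $B$, with the size of the member as parameter. Irreducibility is decidable. Give every element of each irreducible $I$ its own color, as a unary predicate. The resulting structures are cores, so the theorem applies.

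Given $I$ and $B$, let $D$ contain the facts $R((x_1,b_1),\dots,(x_j,b_j))$ such that $R(\bar x)\in I$, $R(\bar b)\in B$, and each $b_i$ has the color of $x_i$. Any explanation $X\subseteq D$ projects onto $I$, by minimality of $I$. So it has at least $|I|$ facts.

If it has exactly $|I|$ facts, irreducibility makes the projection an isomorphism. Its inverse gives a color-preserving homomorphism $I\to B$. Conversely, such a homomorphism gives an explanation with $|I|$ facts. Unit-cost abduction therefore decides the homomorphism problem.

Finally, give each fact the prior $p=2^{-|D|-3}$. The evidence has probability at least $p^{|I|}$ if the homomorphism exists, and at most $2^{|D|}p^{|I|+1}=p^{|I|}/8$ otherwise. An estimate within a factor of 2 distinguishes the cases, Q.E.D.

For example, minimal directed networks connecting a fixed number of terminal pairs have bounded cutwidth [8]. So do minimal graphs containing an $s$–$t$ walk whose length has a given residue modulo a fixed integer [2]. Both events are expressed by monadic rule bases, so their probabilities have an FPRAS on arbitrary directed graphs.

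## 5 Earlier Approximation Schemes

Karp and Luby [16] treated explicitly listed explanations. For context-free grammars and multilinear programs, Gore et al. [11] gave a quasi-polynomial scheme. Arenas et al. [4] obtained an FPRAS for tree automata, and Meel and de Colnet [19] for grammars and decomposable (DNNF) circuits.

Theorem 2 contains the DNNF result. Smooth a DNNF on $m$ variables and treat its literals as assumables. The system is exact, and with common prior $p$ its probability is between $p^m(1-p)^m$ and $p^m$ times the number of models.

Feng, Fu and Guo [9] gave an FPRAS for two-terminal reliability. That is the case of Theorem 2 in which the program is Bellman–Ford. Their analysis also uses Harris's inequality, and their algorithm is far faster than ours. It relies on a graph search whose future does not depend on the edges already examined, a property that general exact systems do not supply. Chen and Liu [6] give another route to reliability, through common bases of matroids.

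For recursive queries, Amarilli and Ceylan [1] proved that exact probability evaluation is #P-hard for every unbounded homomorphism-closed query over a binary signature. Amarilli et al. [3] showed that some regular path queries are conditionally inapproximable. Amarilli, Groz and Wein [2] raised the problem of smallest witnesses for such queries. Theorem 5 gives one criterion for both approximation and smallest witnesses. Its use of dynamic programming over narrow witnesses follows [2, 8].

Several tools are borrowed. Moving one variable at a time to an independent copy is the method of van den Berg and Kesten [24], and Reimer [21] applied linear algebra to disjoint occurrence. Learning weights for auxiliary states follows Jerrum, Sinclair and Vigoda [14]. The tree halving is the familiar one from circuit depth reduction [23]. Appendix C combines the local stationarity viewpoint of Liu et al. [18] with the conditioning argument of Raghavendra and Tan [20]. The steps we believe to be new are Lemma 1(iii), the squaring inequality of Lemma 4, and their use to analyze a population of partial proofs.

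## 6 Conclusion

An exact (min,+) program for the cheapest explanation suffices to approximate the probability of the evidence, and to sample its posterior, under independent priors. For fixed guarded and monadic rule bases the two problems have the same tractable cases, subject to the hypothesis on Clique.

There are limits to these results. Exactness is a promise that the algorithm does not test, and we give no procedure for deciding the criterion of Theorem 5. The running time has a very large exponent. The theorem also does not cover the probability that the goal *fails*, which is #BIS-hard to approximate already for paths [9].

## A Proof: Moving Assumptions Between Worlds

A *point* is a triple of worlds $(Z_1,Z_2,Z_3)$. Identify points with the monomial basis of

$$\mathcal B=\mathbb F_2[z_{a,i}:a\in[3],\,i\in[n]]/(z_{a,i}^2).$$

Every linear form squares to zero. Consequently, the squarefree monomials in any basis of the linear forms are a basis of $\mathcal B$.

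Let $\mathcal D$ be the span of the forms $z_{a,i}+z_{b,i}$. It has dimension $2n$. Let $W$ be the subalgebra it generates. For any basis $\omega_1,\dots,\omega_{2n}$ of $\mathcal D$, the products

$$z_1^X\omega^S=\prod_{i\in X}z_{1,i}\prod_{j\in S}\omega_j$$

are a basis of $\mathcal B$. Let $\mathcal B_k$ be the span of those with $|S|\ge k$. It is the $k$th power of the ideal generated by $\mathcal D$, so it does not depend on the chosen basis. For a linear map $\alpha:\mathcal B\to\mathcal B$, put

$$\|\alpha\|=2^{-3n}\dim\big((\alpha\mathcal B_n+\mathcal B_{n+1})/\mathcal B_{n+1}\big).$$

This quantity is subadditive, and is at most $2^{-3n}\operatorname{rank}\alpha$.

A *placement* $\sigma$ on a set $F$ of worlds assigns to each $X\in F$ a point whose three worlds partition $X$. Define $\iota_\sigma(z_1^Xu)=\sigma(X)u$ for $X\in F$ and $u\in W$, and $\iota_\sigma(z_1^Xu)=0$ for $X\notin F$. This map commutes with multiplication by elements of $W$.

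For a non-negative function $\Psi$ on points, let $\Pi_t$ be the coordinate projection onto the points where $\Psi>t$. Let $A(\Psi,\sigma)$ be the family of maps $(\Pi_t\iota_\sigma)_{t>0}$. Families are added for each $t$ separately, and the norm of a family is $\int_0^\infty\|\alpha_t\|\,dt$.

**Lemma 1** *Let $\sigma,\sigma'$ be placements on $F$, and let $U$ be an increasing set of points containing all their values.*

*(i) The norm of $\sum_jA(\Psi_j,\sigma)$ is at most*

$$\int_0^\infty\mu\{P\in U:\text{ an odd number of the }\Psi_j(P)\text{ exceed }t\}\,dt.$$

*For one function this is $E[\Psi_1;U]$, and for two it is $E[\,|\Psi_1-\Psi_2|;U]$.*

*(ii) If $\sigma(X)=(X,\emptyset,\emptyset)$ for all $X\in F$, and $\Psi$ depends only on $Z_1$, then $\|A(\Psi,\sigma)\|\ge E[\Psi;F]/(2n+1)$.*

*(iii) Fix $i\in[n]$ and $a\ne b$. Suppose each $\sigma'(X)$ either equals $\sigma(X)$ or results from it by moving $i$ from world $a$ to world $b$. Then*

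$$\|A(\Psi,\sigma)+A(\Psi,\sigma')\|\le n^{O(1)}E[\nabla\Psi;U].$$

Proof: For (i), the image of $\iota_\sigma$ lies in the span of $U$. The sum of the projections is diagonal, so its rank on that span is the number of points in the stated set.

For (ii), fix $t$ and let $X\in F$ satisfy $\Psi(X)>t$. Then $\Pi_t(z_1^X\omega^S)$ differs from $z_1^X\omega^S$ only on points whose first world strictly contains $X$. Those points lie in the span of the $z_1^{X'}\omega^{S'}$ with $X'\supsetneq X$. The submatrix of $\Pi_t\iota_\sigma$ indexed by these $X$ and by $|S|=n$ is therefore unitriangular. Now use $\binom{2n}n\ge2^{2n}/(2n+1)$ and integrate over $t$.

For (iii), fix $t$ and put $\alpha=\Pi_t(\iota_\sigma+\iota_{\sigma'})$. Let $m$ be the number of points of $U$ that have an upper neighbor on the other side of the threshold $t$. For $\omega\in\mathcal D$, the map $\omega\Pi_t+\Pi_t\omega$ annihilates every other point of $U$. Hence

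$$\operatorname{rank}(\omega\alpha+\alpha\omega)\le m. \tag{4}$$

Choose the basis of $\mathcal D$ with $\omega_1=z_{a,i}+z_{b,i}$. Each $\sigma(X)+\sigma'(X)$ is a multiple of $\omega_1$, so $\alpha\omega_1=0$.

For subspaces $V,V'$, put $d(V,V')=\dim((\alpha V+V')/V')$. Both $d(V_1+V_2,V_1'+V_2')$ and $d(V_1\cap V_2,V_1'\cap V_2')$ are at most $d(V_1,V_1')+d(V_2,V_2')$. The first bound is immediate. The second follows by embedding $\mathcal B/(V_1'\cap V_2')$ in $\mathcal B/V_1'\oplus\mathcal B/V_2'$.

By (4), $d(\omega_j\mathcal B,\omega_j\mathcal B)\le m$ for every $j$. Since $\ker\omega_1=\omega_1\mathcal B$, we also have $d(\mathcal B,\omega_1\mathcal B)=\operatorname{rank}(\omega_1\alpha)\le m$.

Valiant [22] proved that the majority of $2n-1$ bits has a monotone formula with $L=n^{O(1)}$ leaves. Evaluate this formula on $\omega_2\mathcal B,\dots,\omega_{2n}\mathcal B$, reading OR as sum and AND as intersection. These are coordinate subspaces in our basis, so the result is

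$$V=\operatorname{span}\{z_1^X\omega^S:|S\setminus\{1\}|\ge n\}.$$

Induction on the formula gives $d(V,V)\le Lm$, and hence $d(V,V\cap\omega_1\mathcal B)\le(L+1)m$.

Now $\mathcal B_n\subseteq V+\omega_1\mathcal B$, so $\alpha\mathcal B_n\subseteq\alpha V$. Also $V\cap\omega_1\mathcal B\subseteq\mathcal B_{n+1}$. Thus $\|\alpha\|\le(L+1)2^{-3n}m$. The integral of $2^{-3n}m$ over $t$ is at most $E[\nabla\Psi;U]$, Q.E.D.

## B Proof: Balance Determines the Probability

Fix admissible guesses and a $\delta$-balanced family. We write $x\lesssim y$ for $x\le M^{O(1)}y$, with an absolute exponent.

In this appendix a *tree* is a read-once proof tree in which at most two leaves, called *holes*, are left unsupported. Its *size* is its number of assumables. Its clause $s(\tau)$ has the hole atoms as body and the root atom as head. A tree consisting of a single hole is *trivial*. Let $\mathcal T_j(d)$ be the class of trees with at most $j$ holes and size at most $d$.

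A tree *cuts into* two trees if the three clauses form a split and its assumables are partitioned between the two. For a node $v$ of $\tau$, let $\tau_v$ be the subtree at $v$, and let $\tau^v$ be $\tau$ with that subtree replaced by a hole. Whenever all the trees involved have at most two holes:

- $\tau$ cuts into $\tau^v$ and $\tau_v$.
- If $v$ has children $l,r$, then $\tau_v$ cuts into $\tau_l,\tau_r$. Also $\tau^l$ cuts into $\tau^v,\tau_r$, and $\tau^r$ cuts into $\tau^v,\tau_l$.

Let $\mathcal C$ be a class of trees containing the trivial ones. Let $f_s^{\mathcal C}\subseteq f_s$ be the set of worlds that contain the assumables of some $\tau\in\mathcal C$ with clause $s$. Given $\theta$, call a number *bad* if it differs from 1 by more than $\theta$, and *good* otherwise. Define

$$\beta(\mathcal C,\theta)=\max_s\ w_s\,E\big[1+h_s;\ f_s^{\mathcal C}\cap\{h_s\text{ is bad}\}\big].$$

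In Lemmas 2–4 we assume $0<\theta\le1/100$ and $\beta(\mathcal C,\theta)\le1$. Since $1+h\le3h$ for good $h$, condition (a) then gives

$$E[1+h_s;f_s^{\mathcal C}]\lesssim1/w_s. \tag{5}$$

Call $\psi:[0,\infty)^2\to[0,\infty)$ *tame* if, whenever either argument is fixed at a value $u$, it is $6(1+u)/\theta$-Lipschitz in the other.

**Lemma 2** *Fix a clause $s_0$, a split $e=(s;s_1,s_2)$, and an ordering $(a,b,c)$ of $1,2,3$. Suppose each $X\in F$ contains disjoint sets $L_0,L_1,L_2$ which are the assumables of trees in $\mathcal C$ with clauses $s_0,s_1,s_2$. Let $\sigma$ place $L_0$ in world $a$ and $L_1\cup L_2$ in world $b$. Let $\sigma'$ differ only by placing $L_2$ in world $c$. For tame $\psi$, put*

$$\Psi=\psi\big(h_{s_0}(Z_a),h_s(Z_b)\big),\qquad\Psi'=\psi\big(h_{s_0}(Z_a),h_{s_1}(Z_b)h_{s_2}(Z_c)\big).$$

*Then $\|A(\Psi,\sigma)+A(\Psi',\sigma')\|\lesssim\delta/(\theta w_{s_0}w_s)$.*

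Proof: Let $\sigma_i$ be the placement in which only $L_2\cap[i]$ has moved. Let $U_i$ be the set of pairs $(Y,Z)$ such that, for some $X\in F$,

$$Y\supseteq L_1\cup(L_2\setminus[i]),\qquad Z\supseteq L_2\cap[i].$$

Then $U_i\subseteq G_e^i$.

We claim that $\mu(U_{i-1})\le\mu(U_i)$. Fix all bits except the two with index $i$. If $U_{i-1}$ holds with $i\notin Y$, both events are certain. If it holds only with $i\in Y$, a witness uses $i$ in exactly one of $L_1,L_2$. Then $U_i$ contains one of the events $i\in Y$ and $i\in Z$. This proves the claim.

Put $U=\bigcup_iU_i$. Since $U_n\subseteq f_{s_1}^{\mathcal C}\times f_{s_2}^{\mathcal C}$, the claim, (2), (5) and (a) give $E[1+H_e;U]\lesssim1/w_s$.

Let $\Psi''=\psi(h_{s_0}(Z_a),H_e(Z_b,Z_c))$. By tameness,

$$\nabla\Psi''\le\frac6\theta\big((1+H_e)\nabla h_{s_0}+(1+h_{s_0})\nabla H_e\big).$$

By (c) and (5), its integral over $f_{s_0}^{\mathcal C}\times U$ is $\lesssim\delta/(\theta w_{s_0}w_s)$. Thus $n$ applications of Lemma 1(iii) take $A(\Psi'',\sigma_0)$ to $A(\Psi'',\sigma_n)$ within the stated error.

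At the two ends, replace $\Psi''$ by $\Psi$ and $\Psi'$. Lemma 1(i), applied on $f_{s_0}^{\mathcal C}\times U_0$ and $f_{s_0}^{\mathcal C}\times U_n$, bounds these errors in the same way, by tameness, (d) and (5), Q.E.D.

For $k=3,7$, let $\phi_k(u)$ be 0 when $|u-1|\le k\theta$, be 1 when $|u-1|\ge(k+1)\theta$, and be linear in between. The function $(1+u)\phi_k(u)$ is $4/\theta$-Lipschitz on $[0,\infty)$.

Let $\mathcal C^+$ be the class of trees that cut into two members of $\mathcal C$. Cutting at the root shows that $\mathcal C\subseteq\mathcal C^+$.

**Lemma 3** $\ \beta(\mathcal C^+,8\theta)\lesssim\beta(\mathcal C,\theta)+\delta/\theta$.

Proof: Fix $s$. For each $X\in f_s^{\mathcal C^+}$, choose a tree and a cut. Group the worlds by the resulting split, and let $F$ be one of the at most $M$ groups.

Apply Lemma 2 with a trivial tree for $s_0$, with $(a,b,c)=(3,1,2)$, with $\sigma(X)=(X,\emptyset,\emptyset)$, and with $\psi(x,y)=(1+y)\phi_3(y)$. Parts (ii) and (i) of Lemma 1 give

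$$E[(1+h_s)\phi_3(h_s);F]\lesssim E\big[(1+h_{s_1}h_{s_2})\phi_3(h_{s_1}h_{s_2});f_{s_1}^{\mathcal C}\times f_{s_2}^{\mathcal C}\big]+\frac{\delta}{\theta w_s}.$$

The integrand on the right vanishes unless one of the two factors is bad, and is at most $(1+h_{s_1})(1+h_{s_2})$. By (5) and (2), its integral is $\lesssim\beta(\mathcal C,\theta)/w_s$. Sum over the groups, Q.E.D.

**Lemma 4** *For $\mathcal C=\mathcal T_2(d)$, we have $\beta(\mathcal T_1(d),8\theta)\lesssim\beta(\mathcal C,\theta)^2+\delta/\theta$.*

Proof: We use

$$\psi(x,y)=(1+xy)\,\phi_7(xy)\,\phi_3(y).$$

Informally, $\psi$ detects that a product is wrong and that its second factor is responsible. Its Lipschitz constant is at most $4y/\theta$ in $x$, and at most $(4x+1+2x)/\theta$ in $y$. So it is tame.

We need the following observation. If at most one of $x,y,z$ is bad, then one of the three numbers

$$\psi(x,yz),\qquad\psi(xz,y),\qquad\psi(xy,z) \tag{6}$$

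is zero and the other two are equal. Indeed, if $y,z$ are good, all three vanish. If $x,z$ are good, the third vanishes, and so do the first two unless $|xyz-1|>7\theta$. In that event $y$ and $yz$ both differ from 1 by at least $4\theta$, because $(1+\theta)^2(1+4\theta)\le1+7\theta$. Then $\phi_3(y)=\phi_3(yz)=1$, and the first two numbers agree. The case where $x,y$ are good is symmetric.

Fix $s$, and let $F=f_s^{\mathcal T_1(d)}$. For each $X\in F$ choose a witnessing tree $\tau$. All the trees $\tau_v$ and $\tau^v$ belong to $\mathcal C$. Give each node an index $k(v)\in\{1,2\}$. The root gets 1, a left child inherits its parent's index, and a right child gets the other index.

For a node $v$, let $\sigma_{X,v}$ be the following placement on $\{X\}$. It puts the assumables of $\tau^v$ in world 3, those of $\tau_v$ in world $k(v)$, and the rest of $X$ in world 1. Put

$$A_{X,v}=A\Big(\psi\big(h_{s(\tau^v)}(Z_3),\,h_{s(\tau_v)}(Z_{k(v)})\big),\ \sigma_{X,v}\Big).$$

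Over $\mathbb F_2$, writing $l,r$ for the children of $v$, we have

$$\sum_XA_{X,\mathrm{root}}=\sum_X\sum_{v\text{ internal}}(A_{X,v}+A_{X,l}+A_{X,r})+\sum_X\sum_{v\text{ leaf}}A_{X,v}. \tag{7}$$

Number the at most $2n+1$ nodes of each tree. In each sum on the right, group the pairs $(X,v)$ by the number of $v$, its index, and the clauses of $\tau^u,\tau_u$ for $u=v$ and its children. There are $M^{O(1)}$ groups. Each group contains a given $X$ at most once, so its individual placements combine into placements on a set of worlds.

*Internal nodes.* Apply Lemma 2 to each of the three terms of a group. For $v$, separate $\tau_r$ from $\tau_l$. For $l$, separate $\tau_r$ from $\tau^v$. For $r$, separate $\tau_l$ from $\tau^v$. The last two applications use $\psi$ with its arguments exchanged. Each error is $\lesssim\delta/(\theta w_s)$ by (2), since $\tau$ cuts into $\tau^u,\tau_u$ for every node $u$.

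All three terms now have the same placement, with $\tau^v,\tau_l,\tau_r$ in worlds $3,k(l),k(r)$. Their functions are those in (6), where

$$x=h_{s(\tau^v)}(Z_3),\qquad y=h_{s(\tau_l)}(Z_{k(l)}),\qquad z=h_{s(\tau_r)}(Z_{k(r)}).$$

Apply Lemma 1(i) on the product of the three corresponding sets $f^{\mathcal C}$. By the observation, a point contributes nothing unless at least two of $x,y,z$ are bad. In that case it contributes at most $(1+x)(1+y)(1+z)$. The three worlds are independent, so (5) and (2) bound the total by $M^{O(1)}\beta(\mathcal C,\theta)^2/w_s$.

*Leaves.* Here $s(\tau_v)$ is basic, and $\psi(x,y)\le4(1+x)|y-1|/\theta$. By Lemma 1(i), (b), (5) and (2), each group has norm $\lesssim\delta/(\theta w_s)$.

*The root.* On the left of (7), the placement is $X\mapsto(X,\emptyset,\emptyset)$ and the outer tree is trivial. Its clause is basic and holds in every world. By Lemma 1(i), tameness, (b) and (5), we may replace the function by $\psi(1,h_s(Z_1))$, with error $\lesssim\delta/(\theta w_s)$.

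Lemma 1(ii) and (7) now give

$$w_sE[\psi(1,h_s);F]\lesssim\beta(\mathcal C,\theta)^2+\delta/\theta.$$

Since $\psi(1,y)=1+y$ whenever $|y-1|>8\theta$, the lemma follows, Q.E.D.

**Proof of Theorem 3.** For $d\ge1$ we have

$$\mathcal T_2(d)\subseteq\mathcal T_1(d)^{++},\qquad\mathcal T_1(2d)\subseteq\mathcal T_2(d)^{++}.$$

In both cases, cut a tree into $\tau^v,\tau_v$, and then cut $\tau_v$ into $\tau_l,\tau_r$. For the first inclusion, take $v$ to be the lowest common ancestor of the two holes. For the second, take a lowest node whose subtree has size greater than $d$. A tree without such a node needs no cutting. Hence six applications of $+$ to $\mathcal T_1(d)$ give a class containing $\mathcal T_2(2d)$.

Let $C=M^{O(1)}$, with $C\ge4$, bound the factors in Lemmas 3 and 4. Put

$$L=\lceil\log_2n\rceil,\qquad\theta_j=\gamma\,8^{7(j-L)},\qquad b=\gamma(2C)^{-13}.$$

We have $\theta_0\ge\gamma(2n)^{-21}$. For a sufficiently large absolute constant $c$, the hypothesis therefore gives $\delta/\theta_0\le b/(2C)$.

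We show that $\beta(\mathcal T_1(2^j),\theta_j)\le b$ for $0\le j\le L$. Trees of size at most one have basic clauses, and $1+h\le3|h-1|/\theta$ for bad $h$. So the case $j=0$ follows from (b).

If the bound holds for $j<L$, six applications of Lemma 3 give

$$\beta(\mathcal T_2(2^{j+1}),8^6\theta_j)\le(2C)^6b\le1.$$

All the intermediate bounds are also at most 1, and all the tolerances are at most $\gamma$. Lemma 4 then gives

$$\beta(\mathcal T_1(2^{j+1}),\theta_{j+1})\le C(2C)^{12}b^2+b/2\le b.$$

Finally, Theorem 1 gives $f_*=f_*^{\mathcal T_1(2^L)}$. Separating good and bad values at tolerance $\theta_L=\gamma$, we obtain

$$w_*E[\,|h_*-1|;f_*]\le\gamma w_*q_*+b\le\gamma(1+w_*q_*),$$

Q.E.D.

## C Proof: The Population Is Nearly Balanced

Let $\Sigma$ be the set of possible contents of a slot, and let $R$ be the number of reactions. Both $\log|\Sigma|$ and $R$ are polynomial in $M$. Let $P_t$ be the law of the slots $X_1,\dots,X_N$ after $t$ steps. It is invariant under permutations of the slots. Take $N$ divisible by 4.

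For a reaction kernel $K$ acting on slots 1 and 2, define the imbalance

$$I_K(P)=\sum_{x,y}|P(x)K(x,y)-P(y)K(y,x)|.$$

*The imbalance is small.* Let $\Phi(P)=\sum_xP(x)\log(P(x)/\pi^{\otimes N}(x))$. Then $\Phi(P_0)=0$, and $\Phi\ge-N\log\pi(\Sigma)\ge-N(n+1)$. By reversibility,

$$\Delta_{t,K}:=\Phi(P_t)-\Phi(P_tK)=\sum_{x,y}P_t(x)K(x,y)\log\frac{P_t(x)K(x,y)}{(P_tK)(y)K(y,x)} .$$

The right side is a relative entropy. Convexity of $\Phi$ and symmetry of the slots give $\sum_{t<T}\sum_K\Delta_{t,K}\le RN(n+1)$.

By Pinsker's inequality [10], the two laws in this relative entropy are within $\ell_1$ distance $\sqrt{2\Delta_{t,K}}$. Since $K(x,x)\ge1/2$, their diagonal terms give $\|P_t-P_tK\|_1\le2\sqrt{2\Delta_{t,K}}$. Hence $I_K(P_t)\le3\sqrt{2\Delta_{t,K}}$.

*Two slots are nearly independent.* Choose $k$ uniformly from $\{0,\dots,N/4-1\}$. Condition on $t$, on $k$, and on $X_3,\dots,X_{k+2}$. Let $\nu_{12}$ be the conditional law of $(X_1,X_2)$, and let $\nu$ be its common marginal. The final law of slot 1 is the average of $\nu$.

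For each $t$, symmetry and the chain rule for mutual information give

$$\sum_kI(X_1;X_2\mid X_3,\dots,X_{k+2})=\sum_kI(X_1;X_{k+3}\mid X_3,\dots,X_{k+2})\le\log|\Sigma|.$$

By Pinsker's inequality, the average of $\|\nu_{12}-\nu\otimes\nu\|_1$ is at most $\sqrt{8\log|\Sigma|/N}$.

The triangle inequality bounds the average of $I_K(\nu_{12})$ by the average of $I_K(P_t)$. Also, $I_K$ is 2-Lipschitz in $\ell_1$. Thus the average of $I_K(\nu\otimes\nu)$ is at most

$$3\sqrt{2RN(n+1)/T}+2\sqrt{8\log|\Sigma|/N}.$$

Put $\delta'=\eta^2\delta/(2048n)$. Choose first $N$ and then $T$ as sufficiently large polynomials, so that this bound is at most $\zeta\delta'/R$. By Markov's inequality, outside mixture weight $\zeta$ we have $I_K(\nu\otimes\nu)\le\delta'$ for every reaction.

*Empty slots are common.* By symmetry, $\nu(\varnothing)$ is the conditional expected fraction of empty slots among those not conditioned on. In an uncrowded run, at least $N/4$ of those slots are empty. So $\nu(\varnothing)<1/8$ forces the conditional probability of crowding above $1/2$. This occurs with mixture weight at most $2\kappa$.

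*The remaining distributions are balanced.* Put $h=\nu/(\nu(\varnothing)\pi)$, so that $h(\varnothing)=1$. Condition (a) follows from $\nu(\varnothing)\ge1/8$. A move $x\to y$ contributes

$$\nu(\varnothing)^2\,\pi(x_1)\pi(x_2)K(x,y)\,\big|h(x_1)h(x_2)-h(y_1)h(y_2)\big|$$

to $I_K(\nu\otimes\nu)$.

Let $s$ be the owner of the reaction's label. Let $m=n$ if that label is a clause, and $m=2n$ if it is a split. The Metropolis–Hastings rule and (2) give

$$\pi(x_1)\pi(x_2)K(x,y)\ge\eta^2w_s2^{-m}/16 .$$

Indeed, the left side is $\frac12\eta w_s2^{-m}$ for reactions 1–3, and is $\frac12\min(\eta w_s,\eta^2w_{s_1}w_{s_2})2^{-2n}$ for reaction 4.

Each reaction therefore bounds its corresponding integral by $1024\delta'/(\eta^2w_s)=\delta/(2nw_s)$. Reaction 1 gives (b). Summing reaction 2 over at most $2n$ bit positions gives (c). Reactions 3 and 4 give (d). This proves Theorem 4, Q.E.D.
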